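\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Sampling Three Planar Growth Models in Doubly Logarithmic
Parallel Time with Precomputed Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Machta and Greenlaw gave polylogarithmic parallel algorithms for several
growth models and suggested that self-similar or self-affine clusters need
at least logarithmic time. We show that three standard planar models of
size $N$ can be sampled in time $O(\log\log N)$ on the machine they
considered, the CREW P-RAM. The samplers read precomputed tables and have
total variation error $N^{-c}$, for any fixed $c$. For {\em critical bond
percolation}, with all of its connectivities, the tables and the number of
processors are polynomial in $N$. For {\em bond invasion percolation\/} and
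{\em single-step solid-on-solid growth\/} they are quasi-polynomial. For
single-step growth we prove a matching $\Omega(\log\log N)$ lower bound,
valid for any tables and any number of processors. The algorithms refine a
configuration from large scales to small ones. They work because little
information crosses an annulus in these models.
\end{abstract}

\section{Introduction}

Simple growth rules can produce patterns with structure on every length
scale. The parallel time needed to sample such a pattern has been proposed
as a measure of how much history it contains~\cite{MG94,Ma06}. Machta and
Greenlaw~\cite{MG94} showed that time $O(\log^2N)$ is enough for invasion
percolation, Eden growth, ballistic deposition and solid-on-solid growth.
They ended by raising the problem of lower bounds, and suggested that
self-similar and self-affine clusters require at least logarithmic time.

Their algorithms draw the microscopic randomness and then compute its
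consequences. Time $O(\log N)$ is now enough to compute connected components
and minimum spanning trees~\cite{CHL}. Without concurrent writes this is
optimal on any number of processors, since it is optimal even for the AND of
$N$ bits~\cite{CDR}.

A sampler need not work in this way, however. Faster methods are known when
the scales decouple exactly. Mandelbrot percolation, whose scales are
independent by definition, takes non-uniform constant time with concurrent
writes~\cite{MG96}. A random walk can be built by L\'evy's midpoint
construction, which underlies the local generators of~\cite{BRY}. No such
decomposition is apparent for invasion percolation or solid-on-solid growth,
and in~\cite{MG96} both are ranked above Mandelbrot percolation.

We prove that these models can also be sampled far below logarithmic time.
The machine and the models are defined in Sections~\ref{se-par}
and~\ref{se-models}. {\em Hardware\/} counts processors together with the
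entries of precomputed tables, and {\em error\/} is the total variation
distance for the entire output. Fix any $c>0$.

\begin{theorem}\label{th-perc}
Critical bond percolation in a square of $N$ sites of $\mathbb Z^2$,
together with the matrix recording which pairs of sites are connected, can
be sampled with error $N^{-c}$ in time $O(\log\log N)$ on a CREW P-RAM with
polynomial hardware. A randomized polynomial time algorithm produces
suitable tables with probability at least $1-1/N$.
\end{theorem}

\begin{theorem}\label{th-growth}
Each of the following can be sampled with error $N^{-c}$ and hardware
$\exp(\log^{O(1)}N)$, in time $O(\log\log N)$ on a CREW P-RAM and in
constant time on a CRCW P-RAM.
\begin{enumerate}
\item[(a)] The bond invasion percolation cluster on $\mathbb Z^2$, stopped on
leaving a square of order $N$ sites, together with the matrix recording which
of any two of its sites was invaded first.
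\item[(b)] The arrival times, rounded up to integers, of all particles in a
region of width and height of order $\sqrt N$, for single-step growth on a
flat one-dimensional substrate.
\end{enumerate}
Each output depends on a fixed set of $\log^{O(1)}N$ random bits.
\end{theorem}

\begin{theorem}\label{th-lower}
A CREW P-RAM whose random numbers have $O(\log N)$ bits needs time
$\Omega(\log\log N)$ to sample the distribution of
Theorem~\ref{th-growth}(b) with error $o(1)$, whatever its hardware.
\end{theorem}

Thus, when tables are allowed, the suggested logarithmic bound fails for
critical percolation clusters with polynomial hardware. With
quasi-polynomial or unlimited hardware, the sampling time of a standard model
in the Kardar--Parisi--Zhang (KPZ) class is $\Theta(\log\log N)$. We do not
obtain polynomial hardware in Theorem~\ref{th-growth}, and we do not treat
Eden growth or ballistic deposition.

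Several earlier ideas enter the proofs. That sampling can be easier than
computing is a theme of~\cite{Vi12}. Coarse-to-fine samplers inspired by the
renormalization group have long been used
numerically~\cite{Sch,MOBM,Si}, and our dependency structure resembles the
causal cones of Vidal's multiscale tensor networks~\cite{Vid}. We use
Wyner's soft covering argument~\cite{Wy} and rejection sampling from a shared
list~\cite{HJMR}. The lower bound adapts Viola's separator method for prefix
sums~\cite{Vi23}. The main new step is Proposition~\ref{pr-main}. It turns a
bound on the information crossing an annulus into a sampler that is accurate
in total variation, with no knowledge of a renormalized measure.

Section~\ref{se-par} describes the machine. Section~\ref{se-models} defines
the models and collects the facts we need about them. The algorithms are in
Section~\ref{se-alg}, the lower bound is in Section~\ref{se-lower}, and
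Section~\ref{se-disc} discusses what remains open.

\section{Parallel computation}\label{se-par}

\subsection{The probabilistic P-RAM}

A P-RAM has synchronous processors and a shared memory. In the CREW version
many processors may read a location at once, but only one may write to it.
The CRCW version also permits simultaneous writes. As in~\cite{MG94}, a
processor can draw a uniform random integer from a range of size $O(N)$ in
one step. The lower bound allows ranges of size $N^{O(1)}$. Running times
are worst case.

Our algorithms are non-uniform, as is the one for Mandelbrot percolation
in~\cite{MG96}. The memory initially holds tables that depend only on the
model, $N$ and $c$. We show that good tables exist by choosing them at
random, but the error is measured {\em with the tables fixed}. The same
tables therefore yield any number of independent samples. Throughout, $N$ is
large and constants may depend on $c$.

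\subsection{Outputs that depend on few bits}

\begin{lemma}\label{le-few}
Suppose each of $N^{O(1)}$ outputs is a function of $q$ prescribed random
bits. Then hardware $N^{O(1)}2^{O(q)}$ produces all outputs in CREW time
$O(\log q)$, or in constant CRCW time.
\end{lemma}

\begin{proof}
Store the values of an output at the leaves of a binary tree of depth $q$.
Each node at depth $i$ reads bit $i$ and points to the corresponding child.
After $\lceil\log_2q\rceil$ rounds of pointer doubling the root points to the
correct leaf. With concurrent writes, each leaf can instead check its $q$
bits in constant time.
\end{proof}

\section{The growth models}\label{se-models}

In each model the randomness consists of independent variables attached to
the $N$ {\em cells\/} of a rectangle $V$.

\subsection{Critical percolation}

Let $V=\{0,\ldots,n-1\}^2$, with $n$ a power of two. Each cell owns the bond
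to its right and the bond above it. Bonds inside $V$ are open with
probability $1/2$, and all others are closed. The outputs are the bond
states and, for all $u,v\in V$, whether an open path joins $u$ to $v$. One
row of this matrix is the cluster grown from a seed by Leath's
rule~\cite{Le}.

For an $r\times r$ square $B$ of cells, let $S_0$ be the smallest square of
sites containing the ends of its bonds. Enlarge $S_0$ by $r$ on every side
to get $S_1$, and by $2r$ to get $S_2$. The {\em ring\/} of a square is its
outermost layer of sites.

\begin{lemma}\label{le-rsw}
For critical percolation on $\mathbb Z^2$, each of the following fails with
probability at most $e^{-c_0t}$, where $c_0>0$ is absolute.
\begin{enumerate}
\item[(a)] At most $t$ disjoint open paths join $S_0$ to the ring of $S_1$.
\item[(b)] Some circuit in $S_2\setminus S_1$ surrounds $S_1$ and has at
most $t$ closed bonds.
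\end{enumerate}
\end{lemma}

\begin{proof}
By the Russo--Seymour--Welsh theorem, the probability of an open crossing or
of a closed dual crossing of either annulus is bounded away from one. The BK
inequality gives exponential tails for the number of bond-disjoint
crossings; see~\cite{Gr} for both results. By duality and Menger's theorem,
the least number of closed bonds on a surrounding circuit is the greatest
number of bond-disjoint closed dual crossings.
\end{proof}

\subsection{Invasion percolation}

Use the same cells, and give the bonds independent uniform weights. Form a
graph $G$ from $\mathbb Z^2$ by merging all sites outside
$\{1,\ldots,n-1\}^2$ into one site $\partial$. Growth starts at the central
site $s$ and repeatedly invades the lightest uninvaded bond touching the
cluster. Sites are therefore reached in the order of Prim's minimum spanning
tree algorithm. Until $\partial$ is reached, this is invasion percolation on
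$\mathbb Z^2$.

The outputs record, for all sites $u,v$ of $G$, whether $u$ precedes $v$.
The stopped cluster is the set of sites that precede $\partial$. The
following reductions are familiar from dynamic spanning tree
algorithms~\cite{Ep}.

\begin{lemma}\label{le-red}
In a connected multigraph with distinct weights, the following operations
preserve the relative order of the remaining sites:
\begin{enumerate}
\item[(i)] deleting the heaviest bond of a cycle;
\item[(ii)] deleting a site $y\ne s$ of degree one;
\item[(iii)] replacing a site $y\ne s$ of degree two, and its bonds, by a
single bond with the larger of their weights.
\end{enumerate}
\end{lemma}

\begin{proof}
Prim's algorithm never uses the bond in (i), and reaching the site in (ii)
exposes no new bond. In (iii), let $e$ be the bond at $y$ that is exposed
first and $e'$ the other. They matter to the remaining sites only until the
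far end of $e'$ is reached, and taking $e$ exposes only $e'$. If $e'$ is
lighter, it is taken immediately after $e$. If $e'$ is heavier, then $e$ is
taken before any bond heavier than $e'$. In both cases the pair acts as one
bond with the larger weight.
\end{proof}

\subsection{Single-step growth and maximum weight paths}

In the single-step solid-on-solid model~\cite{MRSB}, particles occupy
positions $(i,h)$ with $i+h$ even. Row $h=0$ is present initially. Particle
$(i,h)$ arrives at rate one once both $(i\pm1,h-1)$ are present. Its arrival
time satisfies
\[
T(i,h)=\tau(i,h)+\max\{T(i-1,h-1),\,T(i+1,h-1)\},\qquad T(i,0)=0,
\]
with independent mean one exponential waiting times $\tau$. The outputs are
$\lceil T(i,h)\rceil$ for $|i|\le n$ and $1\le h\le n$, where $n$ is a power
of eight. They describe the surface in this region at every integer time,
and depend only on columns $|i|\le2n$. We take
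$V=\{-4n,\ldots,4n-1\}\times\{1,\ldots,n\}$.

Paths move upward by steps $(\pm1,1)$. Let $L(x,y)$ be the largest sum of
waiting times along a path from $x$ to $y$. The maximizing path is almost
surely unique and is called a {\em geodesic}. Similarly, $T(v)$ is the
weight of the best path from row 1 to $v$, the {\em geodesic of $v$}.

We use four known facts about this model, with waiting times on the whole
plane. In the first two, $y-x=(a,d)$ with $|a|\le0.9d$, and $C,c_0$ are
absolute positive constants.
\begin{description}
\item[(G1)] $\Pr[\,|L(x,y)-d-\sqrt{d^2-a^2}\,|>td^{1/3}]\le Ce^{-c_0t}$
\cite{LR}, \cite[Section 4]{BGZ}.
\item[(G2)] The geodesic from $x$ to $y$ strays horizontally more than
$td^{2/3}$ from the segment $xy$ with probability at most $Ce^{-c_0t}$
\cite[Section 4]{BGZ}.
\item[(G3)] Let $d$ be even, and let $k$ be large with $k<(d/2)^{0.01}$.
Take two horizontal segments of width at most $k^{1/16}d^{2/3}$, one directly
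above the other at distance $d$. They are joined by $k$ disjoint geodesics
with probability at most $\exp(-c_0k^{1/4})$ \cite[Corollary 2.7]{BHS}.
\item[(G4)] Fix $|\theta|\le1/2$. Almost surely each site has a unique
infinite downward geodesic that moves asymptotically $\theta$ columns to the
right per row, and these geodesics coalesce. After $d$ rows such a geodesic
is more than $td^{2/3}$ from its straight line with probability at most
$Ce^{-c_0t}$. Put $X^\theta(u,v)=L(z,v)-L(z,u)$, where $z$ lies on the
geodesics from both $u$ and $v$. Along a row, $X^\theta$ is a random walk
with mean step $O(|\theta|)$. For $\theta=0$ a step is the difference of two
independent exponentials of mean two \cite{Se},
\cite[Section 1 and Proposition 1.5]{BBB}.
\end{description}

Call a path {\em $\ell$-tame\/} if any two of its sites that are $d$ rows
apart are at most $\ell d^{2/3}$ columns apart.

\begin{lemma}\label{le-tame}
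For every $c'$ there is $\ell=O(\log N)$ such that, with probability at least
$1-N^{-c'}$, the geodesics of all output sites are $\ell$-tame.
\end{lemma}

\begin{proof}
Let $\lambda$ be a large multiple of $\log N$ and put $\ell=20\lambda$. By a
union bound we may assume that the deviations in (G1) and (G2), with
$t=\lambda$, occur for no pair within distance $O(n)$ of the origin.

Let the geodesic of $v$ have total displacement $(a,d_0)$. We may assume
$d_0>\ell^3$, since otherwise it is trivially tame. The most nearly vertical
starting point gives weight at least $2d_0-1-\lambda d_0^{1/3}$. A path with
$|a|>0.9d_0$ extends to one with $d_0$ steps of one kind and
$\lceil d_0/10\rceil$ of the other, so by (G1) its weight is below $1.8d_0$.
Hence $|a|\le0.9d_0$, and the weight is at most
$2d_0-a^2/(2d_0)+\lambda d_0^{1/3}$. It follows that
$|a|\le\lambda d_0^{2/3}$.

We show by downward induction on $d$ that every subpath of height $d$ moves
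at most $20\lambda d^{-1/3}$ columns per row on average. We may assume that
this bound is below one. The subpath lies in one of height $\min(2d,d_0)$,
whose slope is at most $16\lambda d^{-1/3}<0.9$. Applying (G2) to the longer
subpath bounds the slope of the shorter by
$16\lambda d^{-1/3}+2\lambda(2d)^{2/3}/d\le20\lambda d^{-1/3}$.
\end{proof}

\section{Doubly logarithmic algorithms for growth models}\label{se-alg}

The three algorithms share one strategy. We redraw the randomness block by
block, from large blocks to small, each time preserving what the block looks
like from a distance. An output can then be changed only by a few nearby
blocks on each scale. Each block still contains many random bits. Almost all
of them are erased on the next scale, however, and this will let us draw the
block from a short fixed list.

\subsection{Algorithms based on random codebooks}

Let $\mu$ be a product measure on configurations $\omega=(\omega_v)_{v\in V}$.
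We are given $O(N^2)$ outputs $F(\omega)$, each with at most three cells
called its {\em marks}.

Fix integers $b_1,b_2\ge2$. For $j=J,J-1,\ldots,0$, {\em level\/} $j$ is the
tiling of $V$ by $b_1^j\times b_2^j$ {\em blocks}. The {\em window\/} of a
block is the part of $V$ covered by the $(2\beta+1)\times(2\beta+1)$ array of
blocks centered on it, where $\beta\ge1$ is a parameter. There is one
{\em move\/} $m$ for each block $B_m$, with window $W_m$, so there are at
most $2N$ moves. Moves are ordered by decreasing level. Within a level they
are grouped into $(2\beta+1)^2$ successive {\em rounds}, according to the
block coordinates modulo $2\beta+1$. The windows in a round are disjoint.

Each move has a {\em type\/} $\phi_m(\omega)$, which takes finitely many
values and depends only on the cells in $W_m$. We require three conditions,
with parameters $K$ and $\delta$.
\begin{description}
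\item[(S1)] The types on level $J$ are constant.
\item[(S2)] For each $m$, with probability at least $1-\delta$ the cells
outside $B_m$ are such that $\phi_m$ takes at most $K$ values as the contents
of $B_m$ vary.
\item[(S3)] There is a set $\mathcal G$ with $\mu(\mathcal G)\ge1-\delta$ and
the following property. Suppose $\omega,\omega'\in\mathcal G$ agree outside
$B_m$ and $\phi_m(\omega)=\phi_m(\omega')$. Then $F(\omega)=F(\omega')$ for
each output with no mark in $W_m$. If $m$ is on level 0, this holds for
every output.
\end{description}

Given $\omega$, a filling of $B_m$ {\em matches\/} if substituting it leaves
$\phi_m$ unchanged. Let $Z_m(\omega)$ be the probability that a filling drawn
from $\mu$ matches. The {\em exact move\/} draws a filling from $\mu$
conditioned to match. This resamples $\omega$ given its type and the cells
outside $B_m$, so it preserves $\mu$. With $\Lambda=K/\delta$, condition
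(S2) gives
\begin{equation}\label{eq-Z}
\mu(Z_m<1/\Lambda)\le2\delta .
\end{equation}

A {\em codebook\/} for $m$ is a cyclic list $\xi_1,\ldots,\xi_M$ of fillings
of $B_m$. The {\em table move\/} takes a {\em seed\/} in $\{1,\ldots,M\}$,
scans the list from that position, and substitutes the first entry that
matches. If none matches, the move {\em fails\/} and substitutes the entry at
the seed.

The {\em cone\/} of an output is the smallest set of moves with two
properties. It contains every move above level 0 whose window contains a
mark. Along with any move, it contains all earlier moves whose windows meet
that move's window.

\begin{tabbing}
{\bf Random Codebook Paradigm}\\
\hspace*{.2in}\={\bf beg}\={\bf in}\\
\>\>0. \=(Done once.) Draw $\omega^0$ from $\mu$. For each move above level 0,\\
\>\>\>draw a codebook of $M$ independent fillings from $\mu$.\\
\>\>1.\>In parallel, draw a uniform seed for each move above level 0.\\
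\>\>2.\>In parallel, for each output $F$ report $F(\omega^F)$, where $\omega^F$ is\\
\>\>\>obtained from $\omega^0$ by the table moves in the cone of $F$, in order.\\
\>{\bf end}.
\end{tabbing}

\noindent
The configurations $\omega^F$ are not built at run time. Once Step~0 is
fixed, $F(\omega^F)$ is a function of the seeds in the cone.

\begin{proposition}\label{pr-main}
Assume (S1)--(S3). Each cone has $O(\beta^6)$ moves per level, all within
$O(\beta^3)$ blocks of a mark. There is a power of two $M$ with
$\log M=O(\beta^2\log(K/\delta))$ for which the error of the paradigm,
averaged over Step~0, is $O(N^3\delta)$.
\end{proposition}

\subsection{Correctness of the paradigm}

We prove Proposition~\ref{pr-main} in four steps.

\subsubsection{The cones are small}

A move in the cone starts an increasing chain of moves in which consecutive
windows meet and the last window contains a mark. The chain has at most one
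move in each round. If it starts on level $j$, its extent in coordinate $i$
is at most
\[
\sum_{j'\le j}(2\beta+1)^3b_i^{j'}\le2(2\beta+1)^3b_i^j .
\]
This proves the first assertion.

\subsubsection{Averaging over the codebooks}

Fix $\omega$ and the seed, and draw the codebook at random. If there is a
match, the first one has the law used by the exact move. Different moves
have independent codebooks. This gives the following fact.
\begin{description}
\item[(A)] Start from $\omega^0$ and apply any fixed sequence of distinct
moves, exact or table. Averaged over Step~0, the probability that no move
fails and the result lies in a set $E$ is at most $\mu(E)$.
\end{description}

\subsubsection{Fixing the codebooks}

Let $\omega^*$ be the result of {\em all\/} table moves above level 0,
followed by the exact moves of level 0. Set $\omega^*=\dagger$ if a move
fails. Let $\nu$ be the law of $\omega^*$ given Step~0, and write
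$\|\cdot\|$ for total variation distance. We claim that
\begin{equation}\label{eq-tv}
\mathbb E\,\|\nu-\mu\|=O(N^2\delta).
\end{equation}

If all moves are exact, the final law is $\mu$ for every $\omega^0$, by (S1).
We change the moves into table moves one at a time, earliest first. When $m$
is changed, all later moves are still exact. Suppose the configuration before
$m$ is $\omega$. Let $\Delta_m(\omega)$ be the distance between the two
resulting laws at the end of the {\em next\/} level. It depends on the
codebook of $m$ and on no other. Subsequent moves cannot increase the
distance. By convexity and (A), the expected cost of changing $m$ is at most
$\int\mathbb E\,\Delta_m(\omega)\,d\mu(\omega)$.

Let $\mathcal E$ consist of the moves after $m$, on its level or the next,
whose windows meet $B_m$. Then $|\mathcal E|\le D$ for some $D=O(\beta^2)$.
Fix $\omega$ with $Z=Z_m(\omega)\ge1/\Lambda$, and let $\pi$ be the law of
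the filling drawn by the exact move. For a filling $\xi$, let $\kappa_\xi$ be
the law at the end of the next level after $\xi$ is substituted. Write
$\kappa_\xi=\kappa'_\xi+\kappa''_\xi$, where $\kappa'_\xi$ comes from the runs
in which every $m'\in\mathcal E$ finds $Z_{m'}\ge1/\Lambda$. Let
$\varepsilon(\omega)$ be the $\pi$-average of the mass of $\kappa''_\xi$.
Exact moves preserve $\mu$, so \eqref{eq-Z} gives
$\int\varepsilon\,d\mu\le2|\mathcal E|\delta$.

Now consider a reference process in which the moves in $\mathcal E$ draw
their fillings from $\mu$ with no conditioning. In this process no move after
$m$ reads $B_m$, and the next level overwrites all of $B_m$. Its final law
$Q$ therefore {\em does not depend on $\xi$}. Where $Z_{m'}\ge1/\Lambda$, the
transition kernel of the exact move is at most $\Lambda$ times the
unconditioned kernel. Hence $\kappa'_\xi$ has a density $f_\xi$ with respect
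to $Q$, and
\begin{equation}\label{eq-dom}
0\le f_\xi\le\Lambda^D,\qquad\int f_\xi^2\,dQ\le\Lambda^D .
\end{equation}

Next draw the codebook of $m$. It has no match with probability
$(1-Z)^M\le\Lambda/M$. Otherwise, let $w_i$ be the fraction of seeds that
select entry $i$. The $w_i$ depend only on which entries match. Given this
information, the matching entries are independent with law $\pi$. Put
$\bar f=\int f_\xi\,d\pi(\xi)$. By Cauchy--Schwarz, independence
and~\eqref{eq-dom}, the conditional expectation satisfies
\[
\mathbb E\int\Bigl|\sum_iw_i(f_{\xi_i}-\bar f)\Bigr|\,dQ
\le\Bigl(\Lambda^D\sum_iw_i^2\Bigr)^{1/2}.
\]
The sum $\sum_iw_i^2$ is the probability that two independent seeds select
the same entry. This requires one of the two half-open arcs between them to
contain no match. Setting $w=0$ on failure, we get
\[
\mathbb E\sum_iw_i^2\le\frac2M\sum_{d\ge0}(1-Z)^d\le\frac{2\Lambda}M .
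\]
Total variation is half the $L^1$ distance, so
\[
\mathbb E\,\Delta_m(\omega)\le\frac\Lambda M
+\Bigl(\frac{\Lambda^{D+1}}M\Bigr)^{1/2}+\varepsilon(\omega).
\]
Let $M$ be the least power of two above $\Lambda^{D+1}/\delta^2$. Integrate
over $\omega$, using \eqref{eq-Z} for the configurations with
$Z<1/\Lambda$. The cost of changing $m$ is at most
$(2|\mathcal E|+4)\delta$. There are at most $2N$ moves, and
\eqref{eq-tv} follows.

\subsubsection{The cones are consistent}

Once the seeds are fixed, table moves with disjoint windows commute. By the
definition of the cone of $F$, we may therefore perform its moves first and
all the other moves afterwards. This changes neither $\omega^*$ nor which
moves fail. The reordered run passes through $\omega^F$, and every later move
either has no mark of $F$ in its window or is on level 0.

By (A), the probability that no move fails but the reordered run leaves
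$\mathcal G$ is at most $(2N+1)\delta$. If no move fails and the run stays in
$\mathcal G$, then $F(\omega^F)=F(\omega^*)$ by (S3). Failure has probability
$O(N^2\delta)$ by \eqref{eq-tv}. Summing over the outputs, we find that with
probability $1-O(N^3\delta)$,
\begin{equation}\label{eq-good}
\omega^F\in\mathcal G\quad\mbox{and}\quad F(\omega^F)=F(\omega^*)
\quad\mbox{for all }F .
\end{equation}
Together with \eqref{eq-tv}, this proves Proposition~\ref{pr-main}.\qed

\medskip
From now on $\delta=N^{-c-5}$. By Markov's inequality, Step~0 gives a sampler
with error $O(N^{-c-1})$ with probability at least $1-1/N$. If $\beta$ and
$\log K$ are polylogarithmic, then each output depends on polylogarithmically
many bits and Lemma~\ref{le-few} applies.

\subsection{Critical percolation}

\subsubsection{The types}

Take $b_1=b_2=2$ and $\beta=3$, with a single block on level $J$. The square
$S_2$ of a block, intersected with $V$, lies in its window. The output for
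the pair $u,v$ has marks $u$ and $v$. A bond state is marked by its cell.

On level 0 the type is the content of the cell. On the intermediate levels it
is the partition of the ring of $S_2$ into classes connected within $S_2$.
Any passage of an open path through $S_2$ can be rerouted when the type is
unchanged. This gives (S3) for any choice of $\mathcal G$. For later use, let
$\mathcal G$ be the event that Lemma~\ref{le-rsw}(a) holds for every block,
with $t$ a large multiple of $\log N$.

To check (S2), delete the bonds of the block from $S_2$. Suppose that $k$ of
the remaining clusters meet both $S_0$ and the ring of $S_2$. The other
clusters that meet the ring are unaffected by the block. Choose one ring site
from each of the $k$ clusters. The type is determined by the partition of
these sites, which is non-crossing by planarity. There are at most $4^k$ such
partitions. By Lemma~\ref{le-rsw}(a), $k=O(\log N)$ with probability at least
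$1-\delta$. Thus $K$ and $M$ are polynomial in $N$.

\subsubsection{Evaluation with polynomial hardware}

Fix an output. Call the list of codebook indices selected by its cone on
level $j$ the {\em state\/} of that level. A state has $O(\log N)$ bits.
Below the top level, every cell read by a cone move was last written by a cone
move on the same level or the preceding one. So the state of level $j$ is a
function of the state of level $j+1$ and of $O(1)$ seeds. This function is
stored in a table of polynomial size.

After the seeds are drawn, we look up the successor of every possible state on
every level. There are $O(\log N)$ levels, so $O(\log\log N)$ rounds of
pointer doubling give all the actual states. A bond state can now be read
from level 1.

It remains to decide whether $u$ and $v$ are connected in $\omega^F$. Let
$d(x)$ be the $\ell^\infty$ distance from $x$ to $\{u,v\}$, and put
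\[
A_0=\{x\in V:d(x)\le4\},\qquad
A_i=\{x\in V:2^{i-1}\le d(x)\le2^{i+2}\}\quad(i\ge1).
\]
The cone blocks on level $\min(i+2,J)$ cover $A_i$. By
Proposition~\ref{pr-main}, those below level $i-O(1)$ miss it. Hence $O(1)$
states determine $\omega^F$ on $A_i$.

Form a graph whose nodes are the open clusters of $A_0$ and, for $i\ge1$, the
open clusters of $A_i$ with diameter at least $2^{i-1}$. Join two nodes from
consecutive sets if they share a site. A path in this graph yields an open
path.

Conversely, consider a bond on an open path from $u$ to $v$. Either both ends
have $d\le2$, in which case it lies in a node of $A_0$, or both have
$2^i\le d\le2^{i+1}$ for some $i\ge1$. In the second case the path continues
within $A_i$ until $d$ equals $2^{i-1}$ or $2^{i+2}$, so the bond lies in a
node of $A_i$. Consecutive bonds give equal or adjacent nodes. Thus $u$ and
$v$ are connected exactly when their nodes in $A_0$ are.

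For $i\ge5$, each node of $A_i$ contains a path as in Lemma~\ref{le-rsw}(a)
for one of $O(1)$ blocks of side $2^{i-4}$. So when \eqref{eq-good} holds,
each $A_i$ has $O(\log N)$ nodes. We discard any nodes beyond this bound. The
graph has $O(\log^2N)$ nodes, and each entry of its adjacency matrix is found
by one lookup in a table of polynomial size. The components of a graph with
$p$ nodes can be found in time $O(\log p)$ without concurrent
writes~\cite{CHL}, which here is $O(\log\log N)$.

Every table entry can be computed from the codebooks in polynomial time. This
proves Theorem~\ref{th-perc}.

\subsection{Invasion percolation}

Use the same blocks and windows. Draw the weights uniformly from
$\{1,\ldots,R\}$, where $R=2\lceil N^2/\delta\rceil$, and let $\mathcal G$ be
the event that they are distinct. It has probability at least $1-\delta$, and
on it the ordering of the weights is uniform. So the discretization adds at
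most $\delta$ to the error. Ties are broken by a fixed ordering of the bonds.
The output for $u,v$ is marked by those of $s,u,v$ that differ from
$\partial$. On level 0 the type is the content of the cell.

\subsubsection{The types}

For a block on an intermediate level, let $H$ be the image in $G$ of the grid
on $S_2$. Call the images of the ring sites {\em terminals}. If $\partial$
belongs to $H$, it is a terminal. Every other non-ring site of $H$ has all its
bonds in $H$. The {\em roots\/} are the images of the sites of $S_0$,
together with $\partial$ if it is present.

Let $\mathcal T$ be the minimum spanning tree of $H$. Let $\mathcal F$ be the
forest formed by the minimum spanning tree of $H$ with all roots merged. Then
$\mathcal F\subseteq\mathcal T$, and each tree of $\mathcal F$ contains one
root. The bonds of the block join roots, so $\mathcal F$ does not depend on
their weights.

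Suppose that $k$ trees of $\mathcal F$ contain terminals. In each of them
take the smallest subtree containing its terminals, and call these subtrees
$\mathcal T_1,\ldots,\mathcal T_k$. They too are independent of the contents
of the block. Let $\mathcal T^*$ be the smallest subtree of $\mathcal T$
containing all the terminals.

Contract each $\mathcal T_i$ in $\mathcal T^*$ to a point. Every leaf of the
resulting tree is one of these $k$ points. Cutting at these points and at the
branch points therefore divides the tree into at most $2k$ paths. The type is
the set of triples giving, for each path, its two end sites in $G$ and its
largest weight.

To check (S3), delete the bonds of $H$ outside $\mathcal T$, prune
$\mathcal T$ to $\mathcal T^*$, and replace each of the paths by one bond.
These are the operations of Lemma~\ref{le-red}. They remove only non-terminal
sites of $H$, and so none of $s,u,v$ when the marks are outside the window.
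The resulting weighted graph is determined by the type and the cells outside
the block. This proves (S3).

\subsubsection{Counting the types}

Given the cells outside the block, there are at most $N^{O(k)}$ types. We
bound $k$ by an argument similar to that of Aizenman, Burchard, Newman and
Wilson~\cite{ABNW}. Call a bond open if its weight is at most $R/2$. Extend
this to critical percolation on $\mathbb Z^2$, and assume that both parts of
Lemma~\ref{le-rsw} hold.

At least $k-1$ of the trees do not contain $\partial$. In each of them choose
a branch from the root to the ring of $S_2$. At most $t$ of these branches are
open up to their first visit to the ring of $S_1$.

Each other branch has a closed bond $e$ before that visit. Let $U$ be the
part of its tree that is cut off from the root by $e$. By minimality of
$\mathcal F$, every bond of $H$ leaving $U$ is at least as heavy as $e$, and
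is therefore closed. The sets $U$ are disjoint, and each meets the circuit of
Lemma~\ref{le-rsw}(b). If there are two or more of them, then the circuit,
followed in a fixed direction, leaves each one by a different closed bond. So
there are at most $t$ of them, and $k\le2t+1$.

Taking $t=O(\log N)$ gives (S2) with $\log K=O(\log^2N)$. Each output depends
on $O(\log^3N)$ bits, and Theorem~\ref{th-growth}(a) follows.

\subsection{Single-step growth}

Here the blocks follow KPZ scaling: $b_1=4$ and $b_2=8$, with $8^J=n$. A
block of height $r$ has width $w=r^{2/3}$. Take an integer $\ell$ as in
Lemma~\ref{le-tame}, and put $\beta=4\ell$ and $\eta=\delta/N^2$. The output
$\lceil T(v)\rceil$ has mark $v$.

Let $\mathcal G$ be the event that all waiting times are at most $N$, the
geodesics of all output sites are $\ell$-tame, and each of their arrival
times is more than $\eta$ from the integers. Given the other waiting times,
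$T(v)$ is a constant plus $\tau(v)$. So the last condition fails with
probability $O(N\eta)$, and $\mu(\mathcal G)\ge1-\delta$.

To {\em round\/} a number $x$ will mean to replace it by
$\lfloor\min(x,N^2)/\eta\rfloor$. On level 0 the type is the rounded waiting
time. Within $\mathcal G$, a move that preserves it changes each arrival time
by less than $\eta$, and so changes no output.

\subsubsection{The types}

Consider a block above level 0 that occupies rows $h,\ldots,h+r-1$. Its type
is constant if $h+3r>n$, or if it misses the columns $|i|\le2n$. In
particular (S1) holds.

Otherwise, let the {\em narrow\/} and {\em wide\/} strips consist of the
columns within $3\ell w$ and $4\ell w$ of the block. The {\em upper collar\/}
consists of rows $h+r$ to $h+3r$, and the {\em lower collar\/} of rows
$h-2r-1$ to $h-1$. For each collar, take all pairs of sites in the narrow
strip, one in the bottom row and one in the top row. Take the maximum weight
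paths between them within the wide strip. Let $P^+$ and $P^-$ be the sets of
sites where these paths cross the middle rows of the upper and lower collars.
These sets do not depend on the contents of the block. If the lower collar
would extend below row 1, let $P^-$ instead have a single element, which
stands for a free starting point in row 1.

The type lists, for all $x\in P^-$ and $y\in P^+$, the rounded maximum weight
of a path from $x$ to $y$ within the wide strip, when such a path exists. It
depends only on the window.

To check (S3), let $\omega,\omega'$ be as in that condition, with arrival
times $T,T'$, and let $v$ be outside the window. If the geodesic of $v$ in
$\omega$ misses the block, then $T'(v)\ge T(v)$.

Suppose it meets the block. By tameness it stays in the narrow strip in rows
$h-2r-1$ to $h+3r$. Since $v$ is outside the window, $v$ lies above these
rows. The geodesic therefore passes through some $x\in P^-$ and $y\in P^+$.
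Replace the part between them by the best path in the wide strip for
$\omega'$. The types agree, so $T'(v)>T(v)-\eta$.

By symmetry $|T'(v)-T(v)|<\eta$, and the two outputs are equal.

\subsubsection{Counting the types}

There are at most $N^{O(|P^-||P^+|)}$ types, so it is enough to show that
$|P^\pm|$ is polylogarithmic with probability at least $1-\delta$. Put
$k=(9\ell)^{16}$. If $r\le2k^{100}$, the width of the wide strip is already
polylogarithmic.

For larger $r$ we argue as in~\cite{BHS}. By (G2) we may assume that all
geodesics crossing a collar with both ends in the narrow strip stay in the
wide strip. They are then the paths that define $P^\pm$. The wide strip has
width at most $9\ell w$. By (G3) we may also assume that neither half of a
collar is crossed by $k$ disjoint geodesics with ends in that strip.

Choose one geodesic through each site of $P^+$. By uniqueness of geodesics,
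two of them cannot meet both below and above the middle row. Order them
partially by saying that one precedes another if its lower half lies strictly
to the left. A chain has disjoint lower halves. An antichain has pairwise
intersecting lower halves, and hence disjoint upper halves. Both have fewer
than $k$ members, so Dilworth's theorem gives $|P^+|\le k^2$. The same
argument applies to $P^-$.

Thus $\beta$ and $\log K$ are polylogarithmic, which proves
Theorem~\ref{th-growth}(b).

\section{A matching lower bound}\label{se-lower}

We prove Theorem~\ref{th-lower} using only $n$ consecutive outputs
$Y_1,\ldots,Y_n$ from the top row.

\subsection{The surface is locally a random walk}

Let $X$ be the walk given by $X^0$ along this row. We claim that, uniformly
for $|u-v|\le n^{1/5}$,
\begin{equation}\label{eq-walk}
\Pr\bigl[\,|(Y_v-Y_u)-(X_v-X_u)|>2\,\bigr]=o(1).
\end{equation}

Let $u$ be to the left of $v$, and put $\theta=n^{-1/4}$. By (G4) and
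Lemma~\ref{le-tame}, with probability $1-o(1)$ the infinite geodesic from $u$
with direction $\theta$ reaches row 1 to the right of the geodesic of $v$.
The two paths then meet. Exchanging their upper parts shows that
$T(v)-T(u)\le X^\theta(u,v)$. In the same way
$T(v)-T(u)\ge X^{-\theta}(u,v)$ with probability $1-o(1)$, and almost surely
$X^{-\theta}(u,v)\le X^0(u,v)\le X^\theta(u,v)$. The gap between the outer
terms has mean $O(\theta n^{1/5})=o(1)$. Markov's inequality gives
\eqref{eq-walk}.

A sampler with error $o(1)$ can therefore be coupled to $X$ so that its
outputs satisfy \eqref{eq-walk}.

\subsection{From parallel time to decision trees}

Regard the random numbers of the sampler as independent inputs, one for each
processor, step and range. Each has $N^{O(1)}$ values. If the running time is
$t$, then each output has a decision tree of depth $q=2^{O(t)}$ over these
inputs. For Boolean inputs this is due to Nisan~\cite{Ni}. We recall the
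argument because our inputs and outputs are not Boolean.

A Boolean function computed in $t$ CREW steps is sensitive to at most
$2^{O(t)}$ bits at any point~\cite{CDR}. Suppose that at some input there are
$b$ disjoint sets of coordinates, each of which can be altered so as to change
the output. Switching each alteration by one bit shows that $b\le b_0$ for
some $b_0=2^{O(t)}$. A minimal such set has at most $b_0$ elements, since
undoing any one of its changes restores the output. The union of a maximal
disjoint family of minimal sets is thus a certificate for the output, of size
at most $b_0^2$.

Now repeat the following $2b_0^2+1$ times: choose an input consistent with the
answers so far, and query its certificate. Whenever the chosen input has the
wrong output, a new coordinate of the true input's certificate is queried. So
a majority of the chosen inputs have the correct output.

\subsection{The trees cannot be shallow}

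The idea, taken from~\cite{Vi23}, is that a shallow tree must neglect some
length scale. Put
\[
g=\lceil\log n\rceil,\qquad
I=\Bigl\lfloor\frac{\log n}{50\log g}\Bigr\rfloor,\qquad
\rho_k=g^{10(I-k)}\le n^{1/5}\quad(0\le k\le I).
\]
We assume $q\le I/10$ and derive a contradiction.

Reveal the input $x$ in stages $k=0,\ldots,I$. In stage $k$, as long as some
unrevealed coordinate is queried by at least $\rho_k$ of the $n$ trees in
conditional expectation, reveal the first such coordinate. Let $U_k$ be the
set revealed by the end of stage $k$. The trees make at most $qn$ queries, so
\begin{equation}\label{eq-U}
\mathbb E|U_k|\le qn/\rho_k .
\end{equation}
For the same reason there is a $k\ge1$ for which the expected number of
queries to $U_k\setminus U_{k-1}$ is at most $n/10$. Fix this $k$.

Let $y$ be a fresh input, independent of $x$ and $X$. Let $x'$ agree with $x$
on $U_k$ and with $y$ elsewhere. Let $x''$ agree with $x$ on $U_{k-1}$ and
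with $y$ elsewhere. The input $x'$ has the same law as $x$ and the same
revealed sets up to stage $k$. So for a uniform index $u$,
\begin{equation}\label{eq-skip}
\Pr[Y_u(x')\ne Y_u(x'')]\le1/10 .
\end{equation}

Put $d=g^2\rho_k$ and $\sigma=g\sqrt d$. Choose $v$ uniformly from
$u+1,\ldots,u+d$; it is out of range with probability $o(1)$. Given the
revealed values, each coordinate outside $U_k$ is queried by fewer than
$\rho_k$ trees on average. Hence tree $v$ on $x'$ and tree $u$ on $x$ query a
common unrevealed coordinate with probability at most $q\rho_k/d=o(1)$.

Modify $x'$ by copying from $x$ the coordinates queried by tree $u$, and call
the result $\tilde x$. Then $(Y_u(x),Y_v(\tilde x))$ has the law of
$(Y_u(x),Y_v(x))$, and $Y_v(\tilde x)=Y_v(x')$ with probability $1-o(1)$. By
\eqref{eq-walk} and Chebyshev's inequality, both $|Y_u(x)-Y_v(x')|$ and
$|Y_u(x')-Y_v(x')|$ are at most $\sigma$ with probability $1-o(1)$. With
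\eqref{eq-skip} this gives
\begin{equation}\label{eq-pred}
\Pr\bigl[\,|Y_u(x)-Y_u(x'')|\le2\sigma\,\bigr]\ge9/10-o(1).
\end{equation}

Put $d'=g^4d\le n^{1/5}$. By \eqref{eq-walk} and \eqref{eq-pred}, the number
$Y_{u+d'}(x'')-Y_u(x'')$ predicts $X_{u+d'}-X_u$ to within $5\sigma$ with
probability at least $3/4$. This remains true when $u$ is restricted to a
suitable residue class modulo $d'$. That class gives $p\sim n/d'$ independent
increments of $X$. With probability at least $1/2$, at least half of them are
predicted.

On the other hand, $5\sigma=5\sqrt{d'}/g$. By the central limit theorem, a
fixed number predicts an increment with probability $o(1)$. A fixed list
therefore predicts at least half of them with probability at most
$2^p\,o(1)^{p/2}\le e^{-p}$.

Given $y$, the list of predictions is determined by the sequence of values
revealed through stage $k-1$. By \eqref{eq-U}, with probability $1-o(1)$ this
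sequence has length at most $g^2n/\rho_{k-1}=n/(g^2d')$. There are only
$e^{O(p/g)}$ such sequences. A union bound shows that at least half the
increments are predicted with probability $o(1)$, a contradiction.

Hence $q=\Omega(\log n/\log\log n)$ and $t=\Omega(\log\log N)$. This proves
Theorem~\ref{th-lower}.

\section{Discussion}\label{se-disc}

Structure on all length scales does not force logarithmic sampling time, even
when the scales interact. In the three models studied here, each of the
$O(\log N)$ scales passes a short message to the next, and these messages can
be composed in $O(\log\log N)$ steps. For single-step growth the lower bound
shows that an output must consult nearly as many random numbers as there are
scales. This confirms, for that model on the CREW P-RAM, the weaker
expectation in~\cite{MG94} that constant time is impossible.

The quasi-polynomial hardware in Theorem~\ref{th-growth} arises mainly because
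the types record many weights to high precision. We do not know whether
polynomial hardware is enough. We also do not know whether the tables or the
small error can be removed. For invasion percolation we obtain the order as a
matrix of comparisons, and we make no claim about producing the numbered list
of sites used in~\cite{MG94} in the same time.

Exact solvability enters the single-step algorithm only through bounds on the
wandering of geodesics and on the number of disjoint geodesics. Similar bounds
are expected for planar Eden growth, ballistic deposition and the
three-neighbor solid-on-solid rule of~\cite{MG94}, and we conjecture that
those models can be sampled equally fast. Our method says nothing about
diffusion-limited aggregation, where no local types are apparent.

\end{document}
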